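\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\ent}{\mathrm{ent}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\smallskip\noindent{\bf Proof.\ }}
\newcommand{\remark}{\smallskip\noindent{\bf Remark.\ }}
\newcommand{\qed}{\ \ \rule{1ex}{1ex}}
\def\ER{Erd\H{o}s--R\'enyi}

\begin{document}

\title{Limits of Universal Compression and of Local Entropy Bounds for Sparse Graphs With Vertex-Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
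\maketitle

\begin{abstract}
Name each vertex of a sparse $N$-vertex graph by its label and a string of $\beta\log N$ letters, the letter positions being i.i.d.\ given the graph. Aldous and Ross asked whether absence of long-range dependence makes the $N\log N$ entropy rate a local quantity, and they doubted that universal codes exist. We study both questions when the strings on sets more than a fixed distance apart are exactly independent.

On the \ER\ graph whose giant component has density $\theta$, the minimax redundancy rate tends to $\beta\theta$ as that distance grows. The least worst-case error of a local upper bound for the entropy rate has the same limit. Both lower bounds use models that are exactly i.i.d.\ on every set of $\delta N$ vertices. In contrast, strings made by bounded-radius functions of independent variables can be compressed universally. For graphs whose mean ball sizes grow at most exponentially, local bounds are asymptotically exact for all finitely dependent names if and only if the graphs are hyperfinite.
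\end{abstract}

\section{Introduction}
\label{sec:intro}

Aldous and Ross \cite{AR} proposed sparse graphs with vertex-names of length $O(\log N)$ as a setting for the theory of data compression. A model $\GG_N$ has \emph{entropy rate} $c$ if $\ent(\GG_N)\sim cN\log N$, and they calculated $c$ for a range of models. For a stationary ergodic sequence much more is true: the rate can be read off from finite windows, and one code attains it for every source. This paper measures how much of those two facts survives for graphs.

Fix the alphabet $\bA=\mathbb Z/A\mathbb Z$ with $A\ge2$, and take logarithms to base $A$. Let $G_N$ be a random graph on $V=\{1,\dots,N\}$, and let $L=L_N\sim\beta\log N$ with $0<\beta<\infty$. A \emph{rule} $\mu$ assigns to each graph $g$ on $V$ a law $\mu_g$ on $\bA^V$. Given $G_N$, draw $X^1,\dots,X^L$ independently from $\mu_{G_N}$ and give vertex $v$ the name $(v,X^1_v\cdots X^L_v)$. The resulting named graph $\GG_N$ has
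\begin{equation}\label{chain}
\ent(\GG_N)=\ent(G_N)+NL\,h(\mu),\qquad h(\mu):=N^{-1}\,\Ex\,\ent(\mu_{G_N}).
\end{equation}
The ordered hybrid model of \cite{AR} is of this form.

Write $B_r(S)$ for the set of vertices within distance $r$ of $S$. A random $X\in\bA^V$ on a graph $g$, or its law, is called
\begin{itemize}
\item \emph{$k$-dependent} if $X_S$ and $X_T$ are independent whenever the sets $S,T$ are at distance greater than $k$;
\item \emph{$r$-local} if $X_v=f_v(Z_u:u\in B_r(v))$ for independent \emph{seeds} $Z_u$, where the seed spaces and the functions $f_v$ are arbitrary;
\item \emph{$m$-uniform} if $X_S$ is uniform on $\bA^S$ whenever $|S|\le m$;
\item \emph{$\kappa$-concentrated} if $\Pr(f(X)\ge\Ex f(X)+x)\le e^{-x^2/(\kappa N)}$ for all $x>0$ and all $f$ that are $1$-Lipschitz for Hamming distance $d_H$.
\end{itemize}
A rule has one of these properties if every $\mu_g$ does. An $r$-local rule is $2r$-dependent.

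We identify a code with a probability distribution $Q$ on named graphs, the code length being $\log(1/Q)$. The minimax redundancy of a class $\mathcal C$ of rules is
\[
\red_N(\mathcal C)=\inf_Q\ \sup_{\mu\in\mathcal C}\Big(\Ex\log\frac1{Q(\GG_N)}-\ent(\GG_N)\Big).
\]
Universal compression of $\mathcal C$ means $\red_N(\mathcal C)=o(N\log N)$.

\begin{Theorem}\label{T1}
Let $G_N$ be the \ER\ graph with edge probability $\alpha/N$, and let $\theta$ be the largest solution of $1-\theta=e^{-\alpha\theta}$.

(a) For each fixed $k$, the class of $k$-dependent rules has redundancy at most $(\beta\theta+o(1))N\log N$. Conversely, for each $\eps>0$ there are $k,\kappa$ and $\delta>0$ such that the class of rules that are simultaneously $k$-dependent, $\delta N$-uniform and $\kappa$-concentrated has redundancy at least $(\beta\theta-\eps)N\log N$ for large $N$.

(b) For each fixed $r$, the class of $r$-local rules has redundancy $o(N\log N)$.

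(c) Every $c$ with
\[
\tfrac\alpha2+\beta(1-\theta)<c\le\tfrac\alpha2+\beta
\]
is the entropy rate of a sequence of $r$-local, $\delta N$-uniform rules, for some $r$ and $\delta>0$. For fixed $k$ and $m_N\to\infty$, no sequence of $k$-dependent, $m_N$-uniform rules has rate below the left endpoint.
\end{Theorem}

So finitely dependent names on this graph can be compressed universally, for every range $k$, exactly when $\alpha\le1$.

Section \ref{sec:remarks} discusses the questions and sets up conditions on general graphs, and Section \ref{sec:back} collects tools. Section \ref{sec:easy} contains the upper bounds. It also shows that on $d$-regular graphs of large girth, the entropy along a random path overestimates the rate of $r$-local names by a factor of at most $(d-1)^r$, and that this factor is attained. Section \ref{sec:mask} contains the main construction, the lower bounds and the characterization of hyperfiniteness. Section \ref{sec:open} lists open problems, and the appendix treats the small worlds graph of \cite{AR} away from its critical exponent.

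\section{Remarks on local bounds and universal codes}
\label{sec:remarks}

The last open problem in \cite{AR} asks for an upper bound on $c$ in terms of the entropy of a bounded neighborhood of a random vertex, with equality under a condition excluding long-range dependence. One difficulty noted there is the choice of neighborhood. Our lower bounds cover every choice. Call $\mathcal B(g,\nu)$ a \emph{local bound of order $m$} if $\mathcal B(g,\nu)\ge\ent(\nu)$ for all graphs $g$ and all laws $\nu$ on $\bA^V$, and if it depends on $\nu$ only through the marginals on sets of at most $m$ vertices. It may use the whole graph. Comparison with the uniform law gives
\begin{equation}\label{blind}
\mathcal B(g,\nu)\ge N\quad\text{for every $m$-uniform }\nu .
\end{equation}

For upper bounds one concrete choice suffices. A \emph{window} of order $m$ is a vertex set whose size and diameter in $g$ are at most $m$. For $X$ with law $\nu$, put
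\[
\win_m(g,\nu)=\min\sum_P\ent(X_P),
\]
the minimum over partitions of $V$ into such windows $P$. This is a local bound, and $\win_m/N$ is the mean entropy per vertex of the window containing a uniform random vertex.

The argument in \cite{AR} against universal codes is that adjacent names might be related by a cryptographic function of the whole string. Our assumptions remove that obstacle. The encoder sees $L\to\infty$ independent samples of the rule, and so can learn the law of any given bounded window. Theorem \ref{T1}(a) shows that a different obstacle remains.

\subsection{Conditions on the graph}

We treat the names conditionally on the graph. The term $\ent(G_N)$ in \eqref{chain} is kept separate, and codes may use the law of $G_N$. Deterministic graphs are allowed. Several results assume the growth condition
\begin{itemize}
\item[(G)] there is $\lambda\ge1$ such that $\Ex\sum_v|B_r(v)|\le\lambda^rN$ for all $r$ and $N$.
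\end{itemize}
It holds for graphs of bounded degree. By counting paths, it also holds when the edges are independent and the mean degrees are uniformly bounded.

A \emph{$(k,m)$-family} is a collection of vertex sets of size at most $m$, at mutual distances greater than $k$. Let $\phi_{k,m}(g)$ be the largest number of vertices covered by such a family. Define
\[
\tau_k=\lim_{m\to\infty}\limsup_{N\to\infty}\Big(1-\frac{\Ex\,\phi_{k,m}(G_N)}N\Big),\qquad \tau=\lim_{k\to\infty}\tau_k .
\]
The limit in $m$ is decreasing and the limit in $k$ is increasing. The sequence $(G_N)$ is \emph{hyperfinite} (cf.\ \cite{Elek}) if $\tau_1=0$, that is, if deleting an arbitrarily small mean proportion of vertices leaves components of bounded size.

At the other extreme, consider the following condition, with parameter $\theta\in[0,1]$.
\begin{itemize}
\item[(E)] One can choose a union $C=C(G_N)$ of components, with $\Ex|C|/N\to\theta$, so that for each $\delta>0$ there is $k$ with the following property. With probability tending to $1$, any two subsets of $C$ of size at least $\delta N$ are within distance $k$.
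\end{itemize}

\subsection{Related work}

For marks from a fixed finite set, Delgosha and Anantharam \cite{DA} compress sparse marked graphs universally to an entropy of the local weak limit, extending the entropy of Bordenave and Caputo \cite{BC}. That benchmark counts all graphs with the given local statistics. Ours is the entropy of the source itself, which Theorem \ref{T1}(c) shows can be much smaller. Austin and Podder \cite{AP} prove a local upper bound for Gibbs measures on locally tree-like graphs, with equality under strong spatial mixing. On amenable transitive graphs, Spinka \cite{Spinka} shows that invariant finitely dependent processes are finitary factors of i.i.d.\ processes.

That a local linear map can increase entropy per site on a nonamenable graph is due to Ornstein and Weiss \cite{OW}. Bartholdi \cite{Bar} builds related linear maps on every nonamenable group from expansion and generic coefficients. Siegel \cite{Siegel} uses expanders to produce $m$-wise independent variables from few seeds. These are the ancestors of Lemma \ref{Lmatrix} and of the example in Section \ref{sec:girth}. The lemma adds a count of seeds which is valid on an arbitrary finite graph, is uniform in $m$, and matches the lower bound. That lower bound is the separation argument familiar from geometrically local codes \cite{BPT,BK}.

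Hiding a message by adding a random codeword is the coset coding of Ozarow and Wyner \cite{OzW}. Our use of it rests on the observation that, under (E), a local mask of small entropy makes \emph{every} law exactly finitely dependent. The inequality in Section \ref{sec:girth} is in the spirit of \cite{CHV}, and its information increments also appear in \cite{PK}. I know of no earlier determination of the redundancy, or of the error of local bounds, for the classes considered here.

\section{Some technical background}
\label{sec:back}

Conditional entropy $\ent(\cdot\,|\,\cdot)$ is averaged over the conditioning variable, and $I$ denotes mutual information. Besides the chain rule we use the standard facts \cite{CT}
\begin{equation}\label{gibbs}
\Ex\log\frac1{Q(X)}\ge\ent(X),\qquad \ent(p)\ge-\log\sum_xp(x)^2 .
\end{equation}
Shearer's inequality \cite{CGFS} says that if a random set $S$ contains each vertex with probability $p$, then the average over $S$ of $\ent(X_S)$ is at least $p\,\ent(X)$. McDiarmid's inequality \cite{McD} says that if $f$ is a function of independent variables, and changing the $i$th alters $f$ by at most $w_i$, then
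\begin{equation}\label{mcd}
\Pr(f\ge\Ex f+x)\le\exp\Big(-2x^2\Big/\sum_iw_i^2\Big).
\end{equation}
Given $r$ and $D$, call a vertex $v$ \emph{crowded} if $|B_{2r}(v)|>D$, and write $\chi(g)$ for the number of crowded vertices. Under (G),
\begin{equation}\label{crowd}
\Ex\,\chi(G_N)\le\lambda^{2r}N/D .
\end{equation}

\begin{Lemma}\label{Ltau}
Under (G), $\tau=0$ if and only if $(G_N)$ is hyperfinite.
\end{Lemma}

\proof
Suppose the components left after deleting $S$ have size at most $m$. Removing $B_k(S)$ from them leaves a $(k,m)$-family. Assign each vertex of $B_k(S)$ to a nearest point of $S$. The resulting cells have diameter at most $2k$, so the sum of their squared sizes is at most $\sum_v|B_{2k}(v)|$. By Cauchy--Schwarz,
\[
|B_k(S)|^2\le|S|\sum_v|B_{2k}(v)|.
\]
Taking square roots and expectations, and using Cauchy--Schwarz again, gives $\tau_1\le\tau_k\le\lambda^k\sqrt{\tau_1}$. \qed

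\section{Upper bounds and an easy example}
\label{sec:easy}

\subsection{Finitely dependent rules}

\begin{Proposition}\label{Pupper}
Let $k,m\ge1$ be integers, and let $\nu$ be a $k$-dependent law on a graph $g$.

(a) $\win_{km}(g,\nu)\le\ent(\nu)+N-\phi_{k,m}(g)$.

(b) If $\nu$ is $m$-uniform, then $\ent(\nu)\ge\phi_{k,m}(g)$.

(c) For any sequence $(G_N)$, the class of $k$-dependent rules has redundancy at most $(\tau_k+o(1))NL$.
\end{Proposition}

\proof
Fix a family attaining $\phi_{k,m}(g)$. Split each member into the classes that are connected by steps of length at most $k$. This is still a $(k,m)$-family, and its members $P$ are windows of order $km$. If $X$ has law $\nu$ then the $X_P$ are mutually independent, so
\begin{equation}\label{parts}
\sum_P\ent(X_P)\le\ent(\nu).
\end{equation}
This gives (b). Adding the uncovered vertices as singletons gives (a).

For (c), code the graph using its true law, and spend $L$ letters on each uncovered vertex. For a member $P$, let $Q_P$ be the average of $\hat p^{\otimes L}$ over the possible empirical laws $\hat p$ of $L$ samples from $\bA^P$. There are at most $(L+1)^{A^m}$ of these. The empirical law maximizes the likelihood, so $Q_P\ge(L+1)^{-A^m}p^{\otimes L}$ for every law $p$ on $\bA^P$. Coding each $P$ by $Q_P$ and using \eqref{parts}, the redundancy is at most
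\[
L\,\Ex\big(N-\phi_{k,m}(G_N)\big)+NA^m\log(L+1).
\]
Let $N\to\infty$ and then $m\to\infty$. \qed

\subsection{A universal code for local rules}

No hyperfiniteness is needed in the next result. The point is that local rules can be described approximately by $O(N)$ letters, however large their seeds.

\begin{Proposition}\label{Plocal}
Under (G), for each fixed $r$ the class of $r$-local rules has redundancy $o(NL)$.
\end{Proposition}

\proof
For laws $\nu,\nu'$ on $\bA^V$, let $\bar d(\nu,\nu')$ be the least value of $\Ex\,d_H(X,X')$ over couplings. This is a metric. Fix $0<\eta<1$. Choose an integer $D\ge\lambda^{2r}/\eta$, and then an integer $n$ with $D\sqrt{A^D/n}\le\eta$.

Let $\FF(g)$ be the set of laws of $r$-local fields that vanish at the crowded vertices and whose seeds are uniform on $\{1,\dots,n\}$. An uncrowded vertex sees at most $D$ seeds, so
\[
\log|\FF(g)|\le Nn^D .
\]
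We claim that for every $r$-local law $\nu$ on $g$ there is $\nu'\in\FF(g)$ with
\begin{equation}\label{net}
\bar d(\nu,\nu')\le\chi(g)+\eta N .
\end{equation}

First set the letters at crowded vertices to zero, at a cost of at most $\chi(g)$. Each seed $Z_u$ now affects at most $D$ letters, because $B_r(u)\subseteq B_{2r}(v)$ for any vertex $v$ that it affects. Replace the law of $Z_u$ by the empirical law of $n$ independent samples from it. Fix the values of the other seeds. The conditional law $p$ of the affected letters is then replaced by the empirical law of $n$ samples from $p$, and the mean variation distance between the two is at most
\[
\sum_x\sqrt{p(x)/n}\le\sqrt{A^D/n}.
\]
Couple the two fields by using the same values for the other seeds and an optimal coupling of the affected letters. On averaging, we see that some choice of the $n$ samples changes the law of the field by at most $\eta$ in $\bar d$. The new seed is a function of a uniform index in $\{1,\dots,n\}$. Doing this for $u=1,\dots,N$ in turn proves \eqref{net}.

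Let $R$ be the Markov kernel that resamples each letter uniformly with probability $\eta$, independently. Then
\[
\log\frac1{R(x',x)}\le N\log\frac1{1-\eta}+d_H(x,x')\log\frac A\eta .
\]
Put $\Delta=N\log\frac1{1-\eta}+\bar d(\nu,\nu')\log\frac A\eta$. Apply $(\nu'R)(x)\ge\nu'(x')R(x',x)$ to an optimal coupling $(X,X')$, and then do the same with the two laws exchanged. With \eqref{gibbs} this gives
\[
\Ex\log\frac1{(\nu'R)(X)}\le\ent(\nu')+\Delta,\qquad
\ent(\nu')\le\Ex\log\frac1{(\nu R)(X')}\le\ent(\nu)+\Delta .
\]
Now code the graph using its true law, and code the strings using the average of $(\nu'R)^{\otimes L}$ over $\nu'\in\FF(G_N)$. By \eqref{crowd} and \eqref{net}, the redundancy is at most
\[
Nn^D+2NL\Big(\log\frac1{1-\eta}+2\eta\log\frac A\eta\Big).
\]
Let $N\to\infty$ and then $\eta\to0$. \qed

\remark
A mixture over $r$ and over $\eta=1/2,1/3,\dots$ gives one code that serves every fixed $r$. The proof uses only closeness in $\bar d$ to a local rule, so this code also compresses the ordered hybrid model of \cite{AR} to its entropy rate. Indeed a letter in that model is copied along a decreasing path, and the mean number of decreasing paths of length $r+1$ from a given vertex is at most $\alpha^{r+1}/(r+1)!$.

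\subsection{Regular graphs of large girth}
\label{sec:girth}

On these graphs a random path is the closest analog of the classical window, and we can find its exact worst-case error for each radius $r$.

\smallskip\noindent{\bf Model.}
Fix $d\ge3$ and $r\ge1$, and put $b=(d-1)^r$. Let $G_N$ be deterministic and $d$-regular, with girth tending to infinity. In this subsection only, the letter positions need not be independent: the whole string $X_v\in\bA^L$ is a function of independent seeds $(Z_u:u\in B_r(v))$. Let $\EE_{N,m}$ be the average of $\ent(X_\Pi)$ over all paths $\Pi$ with $m$ vertices.

\begin{Proposition}\label{Pgirth}
In this model, for fixed $m$ and large $N$,
\begin{equation}\label{sandwich}
\frac{\ent(X)}N\le\frac{\EE_{N,m}}m\le b\Big(1+\frac2m\Big)\frac{\ent(X)}N .
\end{equation}
There is such a model with entropy rate $\beta/b$ in which, for some $m_N\to\infty$, the strings in each ball of radius $m_N$ are independent and uniform. So the factor $b$ cannot be reduced.
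\end{Proposition}

\proof
A uniform random path $\Pi$ contains each vertex with probability $m/N$, so the first inequality is Shearer's. For the second put $w_u=I(X;Z_u\,|\,Z_1,\dots,Z_{u-1})$, so that $\sum_uw_u=\ent(X)$. Because the seeds are independent, removing some of the conditioning seeds cannot increase this information. So for $T=B_r(S)$ the chain rule gives
\[
\ent(X_S)\le I(X;Z_T)\le\sum_{u\in T}w_u .
\]
When the girth is large, every vertex has the same chance of lying in $B_r(\Pi)$, and
\[
|B_r(\Pi)|=m+\big((d-2)m+2\big)\frac{b-1}{d-2}\le b(m+2).
\]
Averaging over $S=\Pi$ proves \eqref{sandwich}.

For the example we may assume that $A$ is a prime power, since otherwise we can combine independent constructions for its prime power factors. Put $\ell=\lfloor L/b\rfloor$ and $q=A^\ell$. View a string as $b$ elements of the field $\mathbb F_q$, followed by fewer than $b$ spare letters. Make the spare letters independent and uniform. Take independent uniform $Z_u\in\mathbb F_q$, and let the $i$th element at $v$ be
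\[
\sum_{u\in B_r(v)}t_{v,i,u}Z_u ,
\]
with coefficients $t_{v,i,u}$ to be chosen. Then $\ent(X)\le N(\ell+b)$.

Let $m_N\to\infty$ so slowly that $d^{m_N+1}<q$ and all balls of radius $m_N+r$ are trees. Root such a ball at its center $o$. Each $v\in B_{m_N}(o)$ has at least $b$ descendants exactly $r$ levels below it, and different $v$ have disjoint sets of such descendants. So the rows $(v,i)$ with $v\in B_{m_N}(o)$ can be matched to distinct columns $u\in B_r(v)$. The corresponding square minor is a nonzero multilinear polynomial in the $t$'s.

The product of these minors over all $o$ has degree at most $d^{m_N+1}<q$ in each variable. It is therefore nonzero for some choice of the coefficients in $\mathbb F_q$. For that choice, the strings in each ball of radius $m_N$ are independent and uniform. Thus $\EE_{N,m}=mL$ for large $N$, and \eqref{sandwich} shows that the rate is exactly $\beta/b$. \qed

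\section{A masked model}
\label{sec:mask}

We return to rules with i.i.d.\ letter positions. The construction must now work over the fixed alphabet, on irregular graphs, and for sets of linear size.

\subsection{The model}

{\bf Model.} For each graph $g$ take a matrix $M=M(g)$ over $\bA$, with rows indexed by $V$ and with $\col(M)$ columns. Let $Z$ be uniform on $\bA^{\col(M)}$, and let $Y\in\bA^V$ be independent of $Z$. The rule is the law of
\begin{equation}\label{model}
X=MZ+Y .
\end{equation}
We call $MZ$ the mask. Clearly $\ent(X)\le\col(M)+\ent(Y)$. Suppose each column is supported in a ball of radius $r$. If $Y$ has independent coordinates then $X$ is $r$-local, because we can attach each coordinate of $Z$ to the center of its ball.

The matrix comes from the following lemma, proved in Section \ref{sec:proofmatrix}.

\begin{Lemma}\label{Lmatrix}
Given $\lambda\ge1$, $k\ge1$ and $0<\eps<1$, there are $r$ and $K\ge1$ such that the following holds with $D=\lambda^{2r}/\eps$. For every graph $g$ with $n$ vertices and every $m\ge1$, there is a matrix $M$ over $\bA$, with rows indexed by the vertices and at most $2n$ columns, such that

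(i) each column has at most $D$ nonzero entries, all lying in one ball of radius $r$;

(ii) the map $z\mapsto(Mz)_S$ is onto $\bA^S$ whenever $|S|\le m$;

(iii) $\col(M)\le\phi_{k,Km}(g)+\chi(g)+3\eps n$.
\end{Lemma}

It is essential that $r$ and $K$ do not depend on $m$. A surjective homomorphism maps the uniform law to the uniform law, so (ii) makes $X$ $m$-uniform.

\subsection{The exact error of local bounds}

\begin{Theorem}\label{Tlocal}
Assume (G), and let $\eps>0$.

(a) For each $k$ there is $m$ such that, for large $N$ and every $k$-dependent rule $\mu$,
\[
N^{-1}\,\Ex\,\win_m(G_N,\mu_{G_N})\le h(\mu)+\tau+\eps .
\]

(b) There are $r$, a sequence $m_N\to\infty$ and $r$-local, $m_N$-uniform rules $\mu^N$ such that $h(\mu^N)\le1-\tau+\eps$ for infinitely many $N$. For those $N$, every local bound of order at most $m_N$ satisfies
\[
N^{-1}\,\Ex\,\mathcal B(G_N,\mu^N_{G_N})\ge h(\mu^N)+\tau-\eps .
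\]

In particular, local bounds are asymptotically exact for all finitely dependent rules if and only if $(G_N)$ is hyperfinite.
\end{Theorem}

By \eqref{chain}, an error of $\tau$ in $h$ is an error of $\beta\tau$ in the entropy rate.

\proof
Part (a) follows from Proposition \ref{Pupper}(a). For (b), choose $k$ with $\tau_k\ge\tau-\eps$, and take $r,K$ from Lemma \ref{Lmatrix}. By the definition of $\tau_k$ there are $N_1<N_2<\cdots$ with
\[
\Ex\,\phi_{k,Kj}(G_{N_j})\le(1-\tau_k+\eps)N_j .
\]
Put $m_N=j$ for $N_j\le N<N_{j+1}$, and use \eqref{model} with $Y=0$ and $m=m_N$. By (iii) and \eqref{crowd}, $h(\mu^{N_j})\le1-\tau+6\eps$. Rescale $\eps$ and apply \eqref{blind}. The last assertion follows from Lemma \ref{Ltau}. \qed

\subsection{Making an arbitrary law finitely dependent}

\begin{Proposition}\label{Pmask}
Assume (G) and (E). For each $\eps>0$ there are constants $r,k,D$ and $\delta>0$, and matrices $M(g)$ with at most $2N$ columns satisfying (i), such that for large $N$
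\[
\Ex\,\col(M(G_N))\le(1-\theta+\eps)N,
\]
and such that, for every graph $g$ and {\bf every} law of $Y$, the field $MZ+Y$ is $k$-dependent and $\delta N$-uniform.
\end{Proposition}

\proof
Assume $\eps<1$. Let $k_1\ge1$ be the distance given by (E) for sets of size $\eps N$. Take $r,K,D$ from Lemma \ref{Lmatrix} applied with $k_1$ and $\eps$, and put $\delta=\eps/K$. Let $k_2$ be the distance given by (E) for sets of size $\delta N$, and put $k=\max(2r,k_2)$. Call $g$ \emph{good} if both distance properties hold, so that $G_N$ is good with probability tending to $1$.

If $g$ is not good, let $M$ be the identity matrix. Then $X$ is uniform on $\bA^V$.

If $g$ is good, apply the lemma to the induced graph $g[C]$ with $m=\delta N$. Extend the columns by zero, and add a unit column for each vertex outside $C$. We have $\phi_{k_1,\eps N}(g[C])\le3\eps N$. Otherwise we could collect members of a maximal family until their total size first reached $\eps N$. Their union and the union of the remaining members would both have size at least $\eps N$, and would be at distance greater than $k_1$. Hence
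\[
\col(M)\le N-|C|+6\eps N+\chi(g).
\]
By \eqref{crowd}, $\Ex\,\col(M(G_N))\le(1-\theta+7\eps+o(1))N$, which suffices after rescaling $\eps$.

Now let $g$ be good and $|S\cap C|\le\delta N$. Then $z\mapsto(Mz)_S$ is onto. Condition on $Y$ and on the coordinates of $Z$ whose columns vanish on $S$. Under this conditioning $X_S$ is still uniform. If $T$ is at distance greater than $2r$ from $S$, then no column meets both sets, so $X_T$ is determined by the conditioning. Thus $X_S$ is uniform and independent of $X_T$.

Finally, let $S,T$ be any two sets at distance greater than $k$. By the choice of $k_2$, one of them has fewer than $\delta N$ vertices in $C$. The previous paragraph applies to that one. \qed

\begin{Proposition}\label{Prates}
Assume (G) and (E). For each $x$ with $1-\theta<x\le1$ there are $r$, $\delta>0$ and $r$-local, $\delta N$-uniform rules with $h(\mu^N)\to x$.
\end{Proposition}

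\proof
Use Proposition \ref{Pmask} with $\eps<x-(1-\theta)$. Let $Y$ be uniform on the first $j$ coordinates and zero on the others. The rule is $r$-local. Passing from $j$ to $j+1$ adds an independent variable of entropy $1$ to $X$, so it raises $h$ by an amount in $[0,1/N]$. Since $h<x$ at $j=0$ and $h=1$ at $j=N$, some $j$ gives $|h-x|\le1/N$. \qed

\subsection{The lower bound for codes}

We now use the freedom in $Y$ to hide a second sparse structure, unrelated to the graph. It takes more letters to describe than the names can reveal.

\begin{Theorem}\label{Tcode}
Assume (G) and (E). For each $\eps>0$ there are $k,\kappa$ and $\delta>0$ such that the following holds for large $N$. For every code $Q$ there is a $k$-dependent, $\delta N$-uniform, $\kappa$-concentrated rule with
\[
\ent(\GG_N)\le\ent(G_N)+(1-\theta+\eps)NL
\]
and
\[
\Ex\log\frac1{Q(\GG_N)}\ge\ent(G_N)+NL-4N .
\]
\end{Theorem}

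On this source the code saves at most four letters per vertex over writing out the strings in full.

\proof
Take $M$ from Proposition \ref{Pmask}. Fix an integer $J>\beta$ and put $s=\lceil\eps N/J\rceil$. For a list $\pi=(\pi_1,\dots,\pi_J)$ of maps $V\to\{1,\dots,s\}$, define the rule $\mu^\pi$ by \eqref{model} with
\[
Y_v=\sum_{i=1}^JZ'_{i,\pi_i(v)},
\]
where the $Js$ letters $Z'_{i,j}$ are independent and uniform. Every $\mu^\pi$ is $k$-dependent and $\delta N$-uniform, and $h(\mu^\pi)\le1-\theta+3\eps$ for large $N$.

Choose $\pi$ uniformly at random, independently of $G_N$. Changing $Z'_{i,j}$ changes $w_{ij}=|\pi_i^{-1}(j)|$ letters of $X$, and
\[
\Ex\sum_{i,j}w_{ij}^2\le J(N+N^2/s)\le J(1+J/\eps)N .
\]
Call $\pi$ \emph{balanced} if $\sum w_{ij}^2\le2J(1+J/\eps)N$. This has probability at least $1/2$. The mask has at most $2N$ seeds, each affecting at most $D$ letters. So by \eqref{mcd}, for balanced $\pi$ the rule $\mu^\pi$ is $\kappa$-concentrated with $\kappa=D^2+J(1+J/\eps)$.

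Use the same random $\pi$ at all $L$ positions, and write $\bX$ for the resulting $N\times L$ array. Write $\bZ'_{i,j}\in\bA^L$ for the string formed by the $L$ copies of $Z'_{i,j}$. Condition on $G_N$, on all the mask seeds and on all the strings $\bZ'_{i,j}$. Only $\pi$ remains random. The rows of $\bX$ are then independent, and each is a translate of a sample from the law $p$ of
\[
\bZ'_{1,j_1}+\dots+\bZ'_{J,j_J},\qquad (j_1,\dots,j_J)\text{ uniform on }\{1,\dots,s\}^J .
\]

We bound $\ent(p)$ by the collision calculation from the leftover hash lemma \cite{IZ}. Two independent index vectors coincide with probability $s^{-J}$. If they differ then, averaging over $\bZ'$, the difference of the two sums is uniform on $\bA^L$. Since $A^L=N^{\beta+o(1)}$ and $J>\beta$, for large $N$ we get
\[
\Ex\sum_xp(x)^2\le s^{-J}+A^{-L}\le2A^{-L}.
\]
By \eqref{gibbs} and Jensen's inequality, $\Ex\,\ent(p)\ge L-1$. Therefore
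\[
\ent(\bX\,|\,G_N)\ge N(L-1).
\]

Let $H$ be the value of this conditional entropy when $\pi$ is conditioned to be balanced, and let $\rho\ge1/2$ be the probability of that event. Revealing whether it occurs gives
\[
N(L-1)\le1+\rho H+(1-\rho)NL,
\]
so $H\ge NL-2(N+1)\ge NL-4N$. Apply the first inequality of \eqref{gibbs} to the mixture over balanced $\pi$. It shows that the average over these $\pi$ of the mean code length is at least $\ent(G_N)+H$, so some balanced $\pi$ attains at least this value. Rescale $\eps$. \qed

\subsection{Proof of Lemma \ref{Lmatrix}}
\label{sec:proofmatrix}

For an integer $t\ge1$ put $r=kt$, $K=(1+\eps)^t$ and $D=\lambda^{2r}/\eps$. Since $K$ is exponential in $t$ while $\log D$ is at most linear, we can fix $t$ so that
\begin{equation}\label{tchoice}
AD^2e^{-\eps K/2}\le\eps/2 .
\end{equation}
Distances below are always measured in $g$.

\smallskip\noindent{\em Removing the sets that do not expand.}
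Start with $W$ equal to the set of uncrowded vertices. Suppose some nonempty $S\subseteq W$ has $|S|\le m$ and $|B_r(S)\cap W|\le K|S|$. The numbers $n_j=|B_{jk}(S)\cap W|$ satisfy $n_t\le(1+\eps)^tn_0$, so $n_{j+1}\le(1+\eps)n_j$ for some $j<t$. Record the set $B_{jk}(S)\cap W$, and delete $B_{(j+1)k}(S)$ from $W$. Repeat for as long as possible.

Each recorded set has size at most $Km$, and is at distance greater than $k$ from all later ones. So the recorded sets form a $(k,Km)$-family, and the final $W$ satisfies
\begin{equation}\label{Wsize}
n-|W|\le\chi(g)+(1+\eps)\phi_{k,Km}(g).
\end{equation}
It also satisfies
\begin{equation}\label{expand}
|B_r(S)\cap W|\ge K|S|\quad\text{for all }S\subseteq W\text{ with }|S|\le m .
\end{equation}

\smallskip\noindent{\em Random columns.}
Make each $u\in W$ a \emph{hub} with probability $\eps$, independently. Give each hub $u$ a column $M_u$ whose entries are independent and uniform on $B_r(u)\cap W$ and zero elsewhere. These columns satisfy (i), because hubs are uncrowded.

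Call a nonzero $\xi\in\bA^W$ a \emph{relation} if $\xi\cdot M_u=0$ for all hubs $u$. Fix a nonzero $\xi$ whose support $S$ has size at most $m$. If $u\in B_r(S)\cap W$ is a hub, then $\xi\cdot M_u$ is uniform on a nontrivial subgroup of $\bA$, and so is nonzero with probability at least $1/2$. By independence and \eqref{expand},
\[
\Pr(\xi\text{ is a relation})\le(1-\eps/2)^{K|S|}\le e^{-\eps K|S|/2}.
\]

Join two vertices of $W$ if their distance is at most $2r$, and call a set \emph{linked} if it is connected in this auxiliary graph. Its degrees are at most $D$. A linked set of size $j$ containing $v$ is the range of a walk of $2(j-1)$ steps from $v$, so there are at most $D^{2j}$ such sets. Let $F$ be the union of the supports of all relations whose support is linked and has size at most $m$. By \eqref{tchoice},
\[
\Pr(v\in F)\le\sum_{j\ge1}\big(AD^2e^{-\eps K/2}\big)^j\le\eps .
\]
We can therefore fix an outcome in which the number of hubs plus $|F|$ is at most $2\eps n$.

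\smallskip\noindent{\em Repair.}
Let $M$ consist of the hub columns, together with a unit column for each vertex that is in $F$ or outside $W$. It has at most $2n$ columns and satisfies (i). Property (iii) follows from \eqref{Wsize}.

Suppose (ii) fails for some $S$. A proper subgroup of $\bA^S$ is annihilated by a nontrivial character, so some nonzero $\xi$ supported in $S$ is orthogonal to every column of $M$. The unit columns force its support to lie in $W\setminus F$. Each hub column meets at most one linked component of that support. So the restriction of $\xi$ to any one component is itself a relation, and that component lies in $F$. This is a contradiction. \qed

\subsection{The \ER\ graph: proof of Theorem \ref{T1}}

Here $\ent(G_N)\sim\frac\alpha2N\log N$ by \cite[Section 4.1]{AR}, and (G) holds with $\lambda=1+\alpha$. The components of size at most $m$ form a $(k,m)$-family for every $k$. The mean proportion of vertices outside them tends to the probability that a Poisson$(\alpha)$ branching process has more than $m$ individuals, and this decreases to $\theta$. So $\tau\le\theta$.

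Next we check (E). For $\alpha\le1$ take $C=\emptyset$. For $\alpha>1$ let $C$ be the largest component. In probability, $|C|/N\to\theta$ and all other components have size $o(N)$. We use the stability of the giant component \cite[Theorem 3.9]{BJR}:
\begin{quote}
for each $\eta>0$ there is $\eta'>0$ such that, with probability tending to $1$, every deletion of at most $\eta'N$ vertices leaves a component of size at least $(\theta-\eta)N$.
\end{quote}
Given $0<\delta<\theta$, take $\eta=\delta/2$ and $k\ge1/\eta'$. Suppose $S,T\subseteq C$ have size at least $\delta N$ and are at distance greater than $k$. For some $1\le j\le k$, at most $N/k$ vertices are at distance exactly $j$ from $S$. After deleting them, each component inside $C$ misses $S$ or misses $T$, and so has size at most $|C|-\delta N$. With probability tending to $1$, stability rules this out. Thus (E) holds.

Part (a) now follows from Proposition \ref{Pupper}(c) and Theorem \ref{Tcode}. Part (b) is Proposition \ref{Plocal}. Part (c) follows from \eqref{chain}, Proposition \ref{Prates} and Proposition \ref{Pupper}(b). \qed

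\remark
Comparing the two halves of (a) shows that $\tau=\theta$. So by Theorem \ref{Tlocal}, the least worst-case error of a local bound for the entropy rate of finitely dependent names is $\beta\theta$.

\section{Open problems}
\label{sec:open}

Under (G), Theorem \ref{Tlocal} determines the error of local bounds for every graph sequence. For codes we have the exact answer only when $\tau=0$ or when (E) holds with $\theta=\tau$. Is there a non-hyperfinite sequence on which finitely dependent rules can be compressed universally, however slowly $L$ grows? The small worlds graph with the critical exponent $\gamma=2$ is a natural test case, and we leave it open even for $L\sim\beta\log N$.

Theorem \ref{T1}(a) is sharp in the limit $k\to\infty$. We do not know the redundancy rate for a fixed range, even for $k=1$.

The code in Proposition \ref{Plocal} mixes over exponentially many laws. It would be interesting to know which local rules can be compressed universally in polynomial time.

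\section{Appendix}

\paragraph{Small worlds graph: $\gamma\ne2$.}
The graph of \cite[Section 4.3]{AR} is the $n\times n$ torus, $N=n^2$, with each further edge $vw$ present independently with probability $a\|v-w\|_2^{-\gamma}$. The constant $a=a_{N,\gamma}$ is chosen so that the added edges have limiting mean degree $\alpha>0$. Condition (G) holds. We show that $\tau=0$ for $\gamma>2$, and that (E) holds with $\theta=1$ for $0<\gamma<2$. So for finitely dependent rules, the limiting redundancy rate and the least worst-case error of local bounds are both $0$ in the first case and both $\beta$ in the second.

For fixed $\ell$ and large $n$, divide the torus into rectangles with sides between $\ell$ and $2\ell$.

If $\gamma>2$ then $a$ is bounded. Delete every vertex that has an edge leaving its rectangle. The proportion of vertices within $\sqrt\ell$ of the boundary of their rectangle is $O(\ell^{-1/2})$. Any other vertex is deleted with probability $O(\ell^{-(\gamma-2)/2})$. Hence $\tau_1=0$, and $\tau=0$ by Lemma \ref{Ltau}.

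If $0<\gamma<2$ then $a$ has order $N^{-1+\gamma/2}$ by \cite{AR}. So every pair is joined with probability at least $c_0/N$, for some constant $c_0>0$. Take $C=V$. Suppose $S,T$ have size at least $\delta N$ and are at distance greater than $8\ell+1$. Then the union of the rectangles meeting $S$ and the union of those meeting $T$ are disjoint, and no edge joins them. There are at most $3^{N/\ell^2}$ pairs of disjoint unions of rectangles. So the probability that such $S,T$ exist is at most
\[
3^{N/\ell^2}e^{-c_0\delta^2N},
\]
which tends to $0$ when $\ell$ is large enough. This proves (E).

\end{document}
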